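# ABOUT NONLINEAR REGULARITY OF LIPSCHITZ MAPPINGS AND THE SZLENK INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularity properties of Lipschitz mappings on separable Banach spaces are investigated. Every separable Banach space with Szlenk index greater than $\omega$ is shown to admit a Lipschitz mapping onto any given separable Banach space which is open everywhere, at a linear rate for large radii and at a rate arbitrarily close to linear for small radii. Hence every separable Banach space is a uniform quotient of each such space, for instance of the reflexive space of Tsirelson. If the dual of the domain is separable, the estimate survives any finite number of linear equality constraints, and in this form it characterizes the condition on the Szlenk index. For infinite dimensional spaces with separable dual, the critical exponent of such constrained Hölder regularity is found. It is conjugate to the Szlenk power type.

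2020 *Mathematics Subject Classification*: Primary: 46B80, 49J53; Secondary: 46B03, 46B20.

*Key words and phrases*: Regularity, Stationarity, Covering, Uniform quotient, Szlenk index, Asymptotic smoothness, Asplund space.

## 1. INTRODUCTION

The paper investigates how strong the regularity of a Lipschitz mapping can be when its domain is prescribed and its range is arbitrary.

In [12], Kruger classified stationarity and regularity properties by means of constants and showed that real-valued functions, collections of sets and mappings obey parallel rules. For a mapping $f:X\to Y$ the basic constant is
$$\theta_\rho[f](x)=\sup\{r\ge0\mid B_r(f(x))\subset f(B_\rho(x))\}.$$
The geometry of the space enters his scheme through the Asplund property, which makes the uniform primal and dual constants equal.

The same property restricts which regular mappings can exist. A Lipschitz mapping is a *Lipschitz quotient* mapping if $\inf_x\theta_\rho[f](x)\ge\alpha\rho$ for some $\alpha>0$ and all $\rho>0$. A uniformly continuous mapping is a *uniform quotient* mapping if this infimum is positive for all $\rho>0$. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1, Theorem 3.18] proved that a Banach space which is a Lipschitz quotient of an Asplund space is Asplund. It is natural to ask what remains of this restriction when the linear rate is replaced by a nonlinear one, as in [4].

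The closest earlier results are the following (see [3] for a recent account of the area).

- Johnson, Lindenstrauss, Preiss and Schechtman [9] showed that every separable Banach space is a Lipschitz quotient of any separable space containing $\ell_1$.
- Ribe's example [15] gives a specially constructed reflexive space having every separable Banach space as a uniform quotient; see [10] for further constructions of this kind.
- Rolewicz's property $(\beta)$ excludes such behaviour [6, 14].
- Baudier, Kalton and Lancien [2] proved that the countably branching tree embeds bi-Lipschitzly into every separable space with Szlenk index $\operatorname{Sz}(X)>\omega$, that is, into every separable space with no equivalent asymptotically uniformly smooth norm.

Our main result, Theorem 2, shows that the behaviour of Ribe's example is shared by all separable spaces with $\operatorname{Sz}(X)>\omega$. For such a space $X$ and any complete separable length space $Y$, there is a 1-Lipschitz mapping $f:X\to Y$ satisfying
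$$d(x,f^{-1}(y))\le C\,r\,\mu(r),\qquad r=d(f(x),y)>0.$$
Here $C$ is an absolute constant, and $\mu\ge1$ is any prescribed nonincreasing function tending to infinity, however slowly, as $r\downarrow0$. By [1], the factor $\mu$ cannot be dropped if $X$ is Asplund and $Y=\ell_1$.

When $X^*$ is separable, the solution of $f(u)=y$ can be found in any closed affine subspace of finite codimension through $x$. This stronger property is equivalent to $\operatorname{Sz}(X)>\omega$ (Corollary 2.1), and its Hölder version has an exact critical exponent (Theorem 3). For separable reflexive spaces we also obtain a characterization of property $(\beta)$ by uniform quotients (Corollary 2.3).

The use of a metric tree as an intermediate range is due to [9]. Using different parts of the space at different scales is in the spirit of [15]. Since $X$ need not contain $\ell_1$, two further tools are needed: seminorms which can be renewed indefinitely from finitely many Szlenk derivations, and an asymmetric inequality, (7) below, which replaces the Lipschitz condition in the inductive construction.

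Section 2 deals with real-valued functions. Section 3 converts their properties into covering properties of mappings. Section 4 contains the regularity theorems.

Throughout, $X$ is a real separable infinite dimensional Banach space, and $Y$ is a nonempty complete separable length space, for example a separable Banach space. $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $B_r(x)$ is the closed ball with centre $x$ and radius $r$. The family of closed subspaces of finite codimension in $X$ is denoted by $\mathcal Z$. A function $\phi$ on $X$ is *invariant along* $Z$ if $\phi(x+v)=\phi(x)$ for all $x\in X$, $v\in Z$. It is *cylindrical* if it is invariant along some $Z\in\mathcal Z$. Finitely many cylindrical functions are always invariant along a common $Z\in\mathcal Z$.

## 2. REAL-VALUED FUNCTIONS

### 2.1. Szlenk index

Let $K\subset X^*$ be weak\* compact and $\varepsilon>0$. Denote by $s_\varepsilon(K)$ the set of those $x^*\in K$ all of whose weak\* neighborhoods meet $K$ in a set of diameter greater than $\varepsilon$. Let $\operatorname{Sz}(X,\varepsilon)$ be the least integer $n$ with $s^n_\varepsilon(B^*)=\emptyset$, or $\infty$ if there is none. Condition $\operatorname{Sz}(X)>\omega$ means that $\operatorname{Sz}(X,\varepsilon)=\infty$ for some $\varepsilon>0$.

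It is known [13] that $\operatorname{Sz}(X,\varepsilon\varepsilon')\le\operatorname{Sz}(X,\varepsilon)\operatorname{Sz}(X,\varepsilon')$. Consequently,
$$\operatorname{Sz}(X)>\omega\iff\operatorname{Sz}(X,1/2)=\infty,\tag{1}$$
and the *Szlenk power type*
$$q(X)=\lim_{\varepsilon\downarrow0}\frac{\log\operatorname{Sz}(X,\varepsilon)}{\log(1/\varepsilon)}\in[1,\infty]$$
is well defined. Let $p(X)\in[1,\infty]$ be its conjugate exponent. Then $p(X)=1$ if and only if $\operatorname{Sz}(X)>\omega$.

A norm is *asymptotically $p$-smooth* ($p>1$) if there is an $M>0$ with the following property. For any unit vector $x$ and any $\tau\in(0,1]$ there is a $Z\in\mathcal Z$ such that
$$\|x+v\|\le1+M\tau^p,\qquad\forall v\in Z\cap\tau B.$$
We use the following theorem from [8, 11]; see also [13].

**Renorming theorem.** *If $1<p<p(X)$, then $X$ has an equivalent asymptotically $p$-smooth norm.*

### 2.2. Asymptotic inf-stationarity

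The constant $|\theta f|_\rho(x)$ of [12] measures the decrease of a function $f$ on $B_\rho(x)$. Its asymptotic counterpart
$$|\theta f|^a_\rho(x)=\inf_{Z\in\mathcal Z}\ \sup_{v\in Z\cap\rho B}\big(f(x)-f(x+v)\big)$$
measures the decrease that cannot be prevented by finitely many linear equality constraints. A standard penalization argument shows that in asymptotically smooth spaces it must be small somewhere, even if $f$ is unbounded below.

**Proposition 1.** *Let $1<p<p(X)$ and $f:X\to\mathbb R$.*

(i) *If $f$ is uniformly continuous, then $\inf_{x\in X}|\theta f|^a_\rho(x)=0$ for all $\rho>0$.*

(ii) *If $f$ is Lipschitz and $U$ is a nonempty open set, then $\inf_{x\in U}|\theta f|^a_\rho(x)=O(\rho^p)$ as $\rho\downarrow0$.*

*Proof.* Both assertions are invariant under renorming and translation. So we may assume that the norm is asymptotically $p$-smooth and that $0\in U$.

Suppose that $L>0$, $0<\rho\le r/2$, and $|f(x)-f(0)|\le L(\|x\|+r)$ for all $x$. Put $g=f+2L\max(\|\cdot\|,r)$. Then
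$$g(x)\ge f(0)-Lr+L\|x\|,\qquad g(0)=f(0)+2Lr.$$
Given $\delta\in(0,Lr]$, choose an $x$ with $g(x)\le\inf g+\delta$. It satisfies $\|x\|\le4r$. There is a $Z\in\mathcal Z$ such that
$$\max(\|x+v\|,r)\le\max(\|x\|,r)+M\rho^p(2/r)^{p-1},\qquad\forall v\in Z\cap\rho B.$$
Indeed, take $Z=X$ if $\|x\|\le r/2$, and otherwise use smoothness with $\tau=\rho/\|x\|$. Since $g(x)\le g(x+v)+\delta$ and $\delta$ is arbitrary,
$$\inf_{x\in4rB}|\theta f|^a_\rho(x)\le2LM\rho^p(2/r)^{p-1}.$$
In case (i), one $L$ serves for all $r\ge1$, and we let $r\to\infty$. In case (ii), we fix an $r$ with $4rB\subset U$. ■

### 2.3. Rising families

The opposite behaviour is conveniently described for families of functions. Let $\Phi$ be a nonempty family of cylindrical functions, $x\in X$, and $t,\gamma>0$. We say that $\Phi$ *rises by $\gamma$ with step $t$ at $x$* if the following condition holds.

**(Ris)** For any $\phi\in\Phi$, finite $F\subset X$, $Z\in\mathcal Z$ and $\delta>0$, there exist a $\phi'\in\Phi$ and a $v\in Z\cap tB$ such that
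$$\phi'\le\phi+\delta\ \text{ on }F,\qquad\phi'(x+v)\ge\phi(x)+\gamma.$$

This condition can be applied any number of times, whereas a chain of Szlenk derivations may be finite. The next proposition overcomes this difficulty. The part of a seminorm built earlier is slowly damped, which makes room for running through the same chain again.

**Proposition 2.** *Let $N$ be an integer with $2\le N<\operatorname{Sz}(X,\varepsilon)$. There is a family $\Sigma$ of cylindrical seminorms, containing $0$ and bounded by $6\|\cdot\|$, with the following property. For any $\sigma\in\Sigma$, $x\in X$, finite $F\subset X$, $Z\in\mathcal Z$ and $t,\delta>0$, there exist a $\sigma'\in\Sigma$ and a $v\in Z\cap tB$ such that*
$$\sigma'\le\sigma+\delta\ \text{ on }F,\qquad\sigma'(x+v)\ge(1-1/N)\,\sigma(x)+\varepsilon t/5.\tag{2}$$

*Proof.* Put $K_j=s_\varepsilon^j(B^*)$ and $\lambda=1-1/N$, and fix an $a^*\in K_N$. For $0\le j\le N$, let $\Sigma_j$ consist of the seminorms
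$$\sigma=|\langle x^*-a^*,\cdot\rangle|+\kappa,\tag{3}$$
where $x^*\in K_j$ and $\kappa$ is a cylindrical seminorm with $\kappa\le4\lambda^{N-j}\|\cdot\|$. Since $\lambda^N\le1/2$, every member of $\Sigma_0$ is bounded by $4\|\cdot\|$. Taking $x^*=a^*$ we see that $\Sigma_0\subset\Sigma_N$ and $0\in\Sigma_N$. Set $\Sigma=\bigcup_{j=1}^N\Sigma_j$.

Let $\sigma\in\Sigma_j$, $j\ge1$, be given by (3). Reducing $Z$, we may assume that $x^*-a^*$ and $\kappa$ vanish on $Z$. As $B^*$ is weak\* metrizable, there are $x_n^*\in K_{j-1}$ converging weak\* to $x^*$ with $\|x_n^*-x^*\|>\varepsilon/2$.

The norm $c_n$ of the restriction of $x_n^*-x^*$ to $Z$ equals $\|x_n^*-x^*-z_n^*\|$ for some $z_n^*$ in the finite dimensional space $Z^\perp$. Passing to a subsequence, let $c_n\to c$ and $z_n^*\to z^*$. By weak\* lower semicontinuity of the norm, $\|z^*\|\le c$. Hence $\varepsilon/2\le c+\|z^*\|\le2c$, that is, $c\ge\varepsilon/4$.

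We can therefore choose an $n$ and an $m\in Z\cap B$ such that
$$\langle x_n^*-x^*,m\rangle\ge\frac\varepsilon5+\frac\varepsilon{50},\qquad|\langle x_n^*-x^*,z\rangle|\le\min\Big(\delta,\frac{\varepsilon t}{50}\Big),\quad\forall z\in F\cup\{x\}.$$
Put $\sigma'=|\langle x_n^*-a^*,\cdot\rangle|+\lambda\kappa\in\Sigma_{j-1}\subset\Sigma$. Take $v=tm$ if $\langle x_n^*-a^*,x\rangle\ge0$, and $v=-tm$ otherwise. Then $\sigma'\le\sigma+\delta$ on $F$, and
$$\sigma'(x+v)=|\langle x_n^*-a^*,x\rangle|+t\langle x_n^*-x^*,m\rangle+\lambda\kappa(x)\ge\lambda\sigma(x)+\varepsilon t/5.\qquad■$$

**Proposition 3.**

(i) *Let $\operatorname{Sz}(X)>\omega$ and $t_k>0$, $k=1,2,\dots$. There is a family of cylindrical 1-Lipschitz functions which, for every $k$, rises by $2^{-k}t_k/360$ with step $t_k$ at all points of $X$.*

(ii) *Let $p(X)<p<\infty$. There is a family of cylindrical 1-Lipschitz functions with the following property. For any $R>0$ there is a $c>0$ such that, for every $t\in(0,1]$, the family rises by $ct^p$ with step $t$ at all points of $RB$.*

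*Proof.* (i). By (1), Proposition 2 applies with $\varepsilon=1/2$ and $N=20\cdot4^n$ for every $n\ge0$. Denote the resulting family by $\Sigma^n$. Let $\Phi_0$ consist of the functions
$$\phi=\frac1{18}\max_{n\ge0}P_n,\qquad P_n=\min\big\{4^{n+1},\ \min(4^n,2\sigma_n)+\sigma_{n+1}\big\},$$
where $\sigma_n\in\Sigma^n$ and only finitely many $\sigma_n$ are nonzero. These functions are cylindrical and 1-Lipschitz, and $0\in\Phi_0$. We show that $\Phi_0$ rises by $1/360$ with step 1 at any $x$.

If $P_n(x)>4^{n+1}-1$, then $\sigma_{n+1}(x)\ge2\cdot4^n$, and so $P_{n+1}(x)\ge4^{n+1}\ge P_n(x)$. Hence the maximum at $x$ is attained at an index $n$ with $P_n(x)\le4^{n+1}-1$: take the largest maximizing index, or $n=0$ if $\phi(x)=0$. For this $n$,
$$P_n(x)=\min(4^n,2\sigma_n(x))+\sigma_{n+1}(x),\qquad\sigma_{n+1}(x)\le4^{n+1}.$$

Reduce $Z$ so that $\sigma_n$ is invariant along it, and apply (2) to $\sigma_{n+1}$ with $t=1$. This gives
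$$\sigma'_{n+1}(x+v)\ge\sigma_{n+1}(x)-\frac1{20}+\frac1{10}.$$
Replace $\sigma_{n+1}$ by $\sigma'_{n+1}$. The new functions satisfy $P_n'(x+v)\ge P_n(x)+1/20$ and $\phi'\le\phi+\delta$ on $F$. The claim about $\Phi_0$ follows.

The required family consists of the finite sums $\sum_k2^{-k}t_k\phi_k(\cdot/t_k)$ with $\phi_k\in\Phi_0$. To check (Ris) for a given $k$, reduce $Z$ so that all the other summands are invariant along it, and modify $\phi_k$ as above at the point $x/t_k$.

(ii). Choose $q\in(1,q(X))$ and $\nu>0$ with $(1+\nu)/(q-1)\le p-1$. Take $k_0\ge1$ so large that $6\sum_{k\ge k_0}2^{-k\nu}\le1$ and $\lceil2^{kq}\rceil<\operatorname{Sz}(X,2^{-k})$ for all $k\ge k_0$. Consider the finite sums $\sum_{k\ge k_0}2^{-k\nu}\sigma_k$, where $\sigma_k$ belongs to the family given by Proposition 2 for $\varepsilon=2^{-k}$ and $N=\lceil2^{kq}\rceil$.

At a point of $RB$, modifying the $k$th summand gives a rise of at least
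$$2^{-k\nu}\big(2^{-k}t/5-6R\,2^{-kq}\big).$$
Take the least $k\ge k_0$ with $2^{-k(q-1)}\le t/(60R)$. The rise is then at least $2^{-k(1+\nu)}t/10$. Moreover, $2^{-k}\ge c't^{1/(q-1)}$ with a $c'>0$ independent of $t\in(0,1]$. The assertion follows. ■

## 3. MAPPINGS

In this section, $\Phi$ is a nonempty family of cylindrical 1-Lipschitz functions. Let $\hat\Phi$ consist of all maxima of finitely many functions $\phi+c$ with $\phi\in\Phi$, $c\in\mathbb R$. Its members are again cylindrical and 1-Lipschitz.

Suppose that $\Phi$ rises by $\gamma$ with step $t$ at $x$. Then for any $\phi\in\hat\Phi$, finite $F\subset X$ and $Z\in\mathcal Z$, there exist a $\phi'\in\hat\Phi$ and a $v\in Z\cap tB$ such that
$$\phi'=\phi\ \text{ on }F,\qquad\phi'(x+v)\ge\phi(x)+\gamma/2.\tag{4}$$
Indeed, let the term $\phi_1+c$ attain the maximum at $x$. Apply (Ris) to $\phi_1$ with $\delta=\gamma/2$, and put $\phi'=\max(\phi,\phi_1'+c-\gamma/2)$.

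### 3.1. Configurations

Fix a $y_0\in Y$. A *path* is a 1-Lipschitz mapping $\pi:[0,|\pi|]\to Y$ with $|\pi|\ge0$ and $\pi(0)=y_0$. Its endpoint is denoted by $e(\pi)$. For two paths, $\pi\wedge\pi'$ is the largest $s\le\min(|\pi|,|\pi'|)$ such that they coincide on $[0,s]$.

A *configuration* consists of a function $\psi\in\hat\Phi$ and a nonempty finite list of triples $(z_i,\pi_i,\phi_i)$, where $z_i\in X$, $\pi_i$ is a path, and $\phi_i\in\hat\Phi$. Put
$$h_{ij}=|\pi_i|-\pi_i\wedge\pi_j,$$
$$D_i(u,x)=\tfrac23\|x-u\|+\tfrac16\big[(\psi-\phi_i)(x)-(\psi-\phi_i)(u)\big].\tag{5}$$
Each $D_i$ satisfies the triangle inequality, and
$$\tfrac13\|x-u\|\le D_i(u,x)\le\|x-u\|.\tag{6}$$
We write $i\to j$ if
$$D_i(z_i,z_j)\ge h_{ij}+3h_{ji}.\tag{7}$$
A configuration is *admissible* if, for all $i$ and $j$, at least one of the relations $i\to j$, $j\to i$ holds. In this case
$$d(e(\pi_i),e(\pi_j))\le h_{ij}+h_{ji}\le\|z_i-z_j\|.\tag{8}$$

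An admissible configuration can be enlarged in two ways: by prescribing a new point, or by prescribing a new value.

**Proposition 4.** *For any admissible configuration and any $x\in X$, a triple $(z_n,\pi_n,\phi_n)$ with $z_n=x$ can be added so that the configuration remains admissible.*

*Proof.* Put $\delta_i=D_i(z_i,x)$ and choose a $k$ maximizing $|\pi_k|-\delta_k$. Set
$$s=\max(|\pi_k|-\delta_k,0),\qquad\pi_n=\pi_k|_{[0,s]},\qquad\phi_n=\phi_k.$$
Let $j$ be an old index.

If $\pi_j\wedge\pi_k\ge s$, then $h_{nj}=0$, and $h_{jn}=|\pi_j|-s\le\delta_j$ by the choice of $k$. Thus $j\to n$.

If $\pi_j\wedge\pi_k<s$, then $s=|\pi_k|-\delta_k$, so that $h_{nj}=h_{kj}-\delta_k$ and $h_{jn}=h_{jk}$. In the case $k\to j$, the triangle inequality for $D_n=D_k$ yields
$$D_n(x,z_j)\ge D_k(z_k,z_j)-\delta_k\ge h_{nj}+3h_{jn},$$
that is, $n\to j$. In the case $j\to k$, we have $D_j(x,z_k)\le3\delta_k$ by (6). Hence
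$$D_j(z_j,x)\ge D_j(z_j,z_k)-3\delta_k\ge h_{jn}+3h_{nj},$$
that is, $j\to n$. ■

**Proposition 5.** *Let $(z_k,\pi_k,\phi_k)$ belong to an admissible configuration, and let $\Phi$ rise by $\gamma$ with step $t$ at all points of $B_t(z_k)$. Let $Z\in\mathcal Z$, $y\in Y$ and $d(e(\pi_k),y)<\gamma/72$. Then, after a change of $\psi$, a triple $(z_n,\pi_n,\phi_n)$ with*
$$z_n-z_k\in Z\cap2tB,\qquad e(\pi_n)=y$$
*can be added so that the configuration remains admissible.*

*Proof.* Write $x=z_k$ and let $F$ be the set of all the $z_j$. Reduce $Z$ so that every $\phi_j$ is invariant along $Z$ and, for each $j$, some norming functional of $x-z_j$ vanishes on $Z$. Then
$$\|x+v-z_j\|\ge\|x-z_j\|,\qquad\phi_j(x+v)=\phi_j(x),\qquad\forall v\in Z,\ \forall j.\tag{9}$$

First apply (4) to $\psi$ at $x$, obtaining a $\psi'$ and a $v_1\in Z\cap tB$. Since $\psi'(x)=\psi(x)$, we can shorten $v_1$ so that $\psi'(x+v_1)=\psi(x)+\gamma/4$.

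Next choose a $Z'\in\mathcal Z$, $Z'\subset Z$, along which $\psi'$ is invariant. Apply (4) to $\phi_k$ at $x+v_1$, obtaining a $\phi_n$ and a $v_2\in Z'\cap tB$. Put $z_n=x+v_1+v_2$. We have $\psi'=\psi$ and $\phi_n=\phi_k$ on $F$, and
$$\psi'(z_n)=\psi(x)+\gamma/4,\qquad\phi_n(z_n)\ge\phi_k(x)+\gamma/2.\tag{10}$$

Replace $\psi$ by $\psi'$. This does not affect (7) for old indices. By (5), (9) and (10), for every old index $j$,
$$D_j(z_j,z_n)\ge D_j(z_j,z_k)+\frac\gamma{24},\qquad D_n(z_n,z_j)\ge D_k(z_k,z_j)+\frac\gamma{24}.$$
Since $Y$ is a length space, $\pi_k$ extends to a path $\pi_n$ with $e(\pi_n)=y$ and $|\pi_n|\le|\pi_k|+\gamma/72$. Then $h_{nj}\le h_{kj}+\gamma/72$ and $h_{jn}\le h_{jk}$. Thus $j\to k$ implies $j\to n$, and $k\to j$ implies $n\to j$. ■

### 3.2. Covering

**Theorem 1.** *There is a 1-Lipschitz mapping $f:X\to Y$ with the following property. If $\Phi$ rises by $\gamma$ with step $t$ at all points of $B_{2t}(x)$, then*
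$$B_{\gamma/80}(f(x))\subset\operatorname{cl}f\big(x+(Z\cap3tB)\big)\tag{11}$$
*for $Z=X$ and, if $X^*$ is separable, for every $Z\in\mathcal Z$.*

*Proof.* If $X^*$ is separable, take a dense sequence $(x_i^*)$ in $X^*$ and put $Z_m=\bigcap_{i\le m}\ker x_i^*$. For any $Z\in\mathcal Z$, compactness of $Z^\perp\cap B^*$ gives
$$\sup_{v\in Z_m\cap B}d(v,Z)\le\sup_{z^*\in Z^\perp\cap B^*}d\big(z^*,\operatorname{span}\{x_1^*,\dots,x_m^*\}\big)\to0.\tag{12}$$
If $X^*$ is not separable, put $Z_m=X$ for all $m$.

Enumerate all tuples $(x',y',t',\gamma',m)$, where $x'$ and $y'$ run through countable dense subsets of $X$ and $Y$, the numbers $t',\gamma'>0$ are rational, and $m\in\mathbb N$. Start with any configuration containing one triple; it is admissible. Treat the tuples in turn as follows.

1. Add a triple with the point $x'$ by Proposition 4.
2. If the assumptions of Proposition 5 hold for this triple and the data $y',t',\gamma',Z_m$, add the triple which that proposition provides.

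Triples are never changed once they are added. By (8), the rule $f(z_i)=e(\pi_i)$ defines a 1-Lipschitz mapping on a dense subset of $X$. As $Y$ is complete, it extends to a 1-Lipschitz mapping on $X$.

Let $x,t,\gamma,Z$ be as in the statement, $y\in B_{\gamma/80}(f(x))$, and $\delta\in(0,t/2)$. Choose rational numbers $t'\in[t,1.2t]$ and $\gamma'\in(0.9\gamma,\gamma]$, so that $\gamma'/72>\gamma/80$. Choose $x'$ and $y'$ from the dense sets with
$$\|x'-x\|<\delta,\qquad d(y',y)<\delta,\qquad d(f(x'),y')<\gamma'/72.$$
The family $\Phi$ rises by $\gamma'$ with step $t'$ on $B_{t'}(x')\subset B_{2t}(x)$. So for every $m$ the construction provides a $v_m\in Z_m\cap2t'B$ with $f(x'+v_m)=y'$.

For large $m$ there is a $v\in Z$ with $\|v-v_m\|<\delta$. This is trivial for $Z=X$ and follows from (12) otherwise. Then $\|v\|\le3t$ and $d(f(x+v),y)<3\delta$, which proves (11). ■

## 4. REGULARITY

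### 4.1. Global regularity

Call $\mu:(0,\infty)\to[1,\infty)$ a *weight* if it is nonincreasing and $\mu(r)\to\infty$ as $r\downarrow0$.

**Theorem 2.** *Let $X$ be a separable Banach space with $\operatorname{Sz}(X)>\omega$, $Y$ a complete separable length space, and $\mu$ a weight. There is a 1-Lipschitz mapping $f:X\to Y$ such that*
$$d\big(x,f^{-1}(y)\cap(x+Z)\big)\le10^6\,r\,\mu(r)\quad\text{whenever }\ x\in X,\ y\in Y,\ r:=d(f(x),y)>0.\tag{13}$$
*This holds for $Z=X$ and, if $X^*$ is separable, for every $Z\in\mathcal Z$.*

*Proof.* Replacing $\mu(r)$ by $\min\{\mu(r),\max(1,r^{-1/2})\}$, we may assume that $r\mu(r)\to0$ as $r\downarrow0$. Choose $r_k\downarrow0$ with $\mu(r_k)\ge2^k$, and put $t_k=28800\cdot2^kr_k$. Proposition 3(i) and Theorem 1 give a 1-Lipschitz mapping $f$ such that
$$B_{r_k}(f(u))\subset\operatorname{cl}f\big(u+(Z\cap3t_kB)\big)\tag{14}$$
for all $u\in X$, all $k\ge1$ and all $Z$ under consideration.

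Let $r=d(f(x),y)>0$, and let $k$ be the least index with $r_k\le r$. Then $2^k\le2\mu(r)$, because either $k=1$ or $r<r_{k-1}$. Join $f(x)$ to $y$ by a curve of length at most $3r/2$. Divide it into $n=\lceil3r/r_k\rceil\le4r/r_k$ arcs of length at most $r_k/2$.

Apply (14) successively to the endpoints of these arcs, each time with an error at most $\delta\le r_k/2$. This produces an $x_1\in x+Z$ with
$$d(f(x_1),y)\le\delta,\qquad\|x_1-x\|\le3nt_k\le7\cdot10^5\,r\,\mu(r),$$
where $\delta>0$ can be taken arbitrarily small.

Repeat this from $x_1$, and so on, stopping if $y$ is attained. The residuals $d_j=d(f(x_j),y)$ can be made so small that $\sum_{j\ge1}d_j\mu(d_j)\le r\mu(r)/3$. Then $(x_j)$ converges to a point of $f^{-1}(y)\cap(x+Z)$ at distance at most $10^6r\mu(r)$ from $x$. ■

For spaces with separable dual the assumption on the Szlenk index is necessary, and it can be detected by a single real-valued function.

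**Corollary 2.1.** *Let $X^*$ be separable. The following conditions are equivalent:*

(i) $\operatorname{Sz}(X)>\omega$;

(ii) *for any complete separable length space $Y$ and any weight $\mu$, there is a 1-Lipschitz mapping $f:X\to Y$ satisfying (13) for all $Z\in\mathcal Z$;*

(iii) *there exist a uniformly continuous $f:X\to\mathbb R$ and a $\rho>0$ with $\inf_{x\in X}|\theta f|^a_\rho(x)>0$.*

*Proof.* Theorem 2 gives (i) ⇒ (ii). To get (iii) from (ii), take $Y=\mathbb R$, $y=f(x)-1$ and $\rho>10^6\mu(1)$. If (i) fails, then $p(X)>1$, and (iii) fails by Proposition 1(i). ■

**Corollary 2.2.** *Let $X$ be separable and $\operatorname{Sz}(X)>\omega$. Then every separable Banach space is a uniform quotient of $X$, and the quotient mapping can be chosen Lipschitz.*

*Proof.* Apply Theorem 2 with $\mu(r)=\max(1,\log(1/r))$ and $Z=X$. ■

**Example 1.** Tsirelson's space $T$, in the form given in [7], is reflexive and contains no copy of $c_0$ or any $\ell_p$. Any $n$ successive normalized blocks supported beyond the $n$th coordinate are 2-equivalent to the basis of $\ell_1^n$. This excludes an equivalent asymptotically $p$-smooth norm, so $\operatorname{Sz}(T)>\omega$. Hence $\ell_1$, $\ell_2$, $c_0$ and $C[0,1]$ are all uniform quotients of $T$. By [1, Theorem 3.18], $\ell_1$ is not a Lipschitz quotient of $T$, so the weight in (13) cannot be replaced by a constant.

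Two known facts about property $(\beta)$ are needed next. A separable space $X$ has an equivalent norm with this property if and only if it is reflexive, $\operatorname{Sz}(X)\le\omega$ and $\operatorname{Sz}(X^*)\le\omega$ [5]. Among separable Banach spaces, the existence of such a norm passes to uniform quotients [6].

**Corollary 2.3.** *Let $X$ be separable and reflexive.*

(i) *$X$ has an equivalent norm with property $(\beta)$ if and only if $\ell_1$ is a uniform quotient of neither $X$ nor $X^*$.*

(ii) *If $\operatorname{Sz}(X^*)\le\omega$, then $\ell_1$ is a uniform quotient of $X$ if and only if $\operatorname{Sz}(X)>\omega$.*

*Proof.* If both indices are at most $\omega$, then both $X$ and $X^*$ have equivalent norms with property $(\beta)$. Their uniform quotients are then reflexive. If one of the indices exceeds $\omega$, Corollary 2.2 applies to the corresponding space. ■

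### 4.2. Hölder regularity

If $\operatorname{Sz}(X)\le\omega$, the construction can still give local estimates. Consider the following property of a mapping $f:X\to Y$ near a point $\bar x$, where $1\le p<\infty$.

Asymptotic Hölder regularity.

**(AHR)$_p$** There exist $C,\delta>0$ such that
$$d\big(x,f^{-1}(y)\cap(x+Z)\big)\le C\,d(f(x),y)^{1/p}$$
for all $x\in B_\delta(\bar x)$, $y\in B_\delta(f(x))$ and $Z\in\mathcal Z$.

**Theorem 3.** *Let $X$ be infinite dimensional and $X^*$ be separable.*

(i) *If $p>p(X)$, then for any complete separable length space $Y$ there is a 1-Lipschitz mapping $f:X\to Y$ satisfying (AHR)$_p$ near every point.*

(ii) *If $1\le p<p(X)$, then no Lipschitz function $f:X\to\mathbb R$ satisfies (AHR)$_p$ near any point.*

*Proof.* (i). Apply Theorem 1 to the family from Proposition 3(ii). Fix an $R>0$ and let $c$ correspond to the ball $(R+3)B$. Let $\|x\|\le R$, $Z\in\mathcal Z$, and let $r=d(f(x),y)>0$ be so small that $t:=(80r/c)^{1/p}\le1/6$.

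Starting from $x_0=x$ and using (11) with the steps $2^{-j}t$, we find points $x_j\in x+Z$ such that
$$\|x_{j+1}-x_j\|\le3\cdot2^{-j}t,\qquad d(f(x_j),y)\le2^{-jp}r.$$
All of them lie in $(R+1)B$, so (11) is applicable at each stage. Their limit belongs to $f^{-1}(y)\cap(x+Z)$ and is within $6t=6(80r/c)^{1/p}$ of $x$.

(ii). Property (AHR)$_p$ near $\bar x$ implies $|\theta f|^a_\rho(x)\ge(\rho/(2C))^p$ for all $x\in B_\delta(\bar x)$ and all small $\rho>0$. This contradicts Proposition 1(ii) applied with an exponent strictly between $p$ and $p(X)$. ■

Thus $p(X)$ is the critical exponent, and it is the same for real-valued functions as for mappings with arbitrary separable range.

**Remark.** Theorem 3 makes no assertion for $p=p(X)$. The necessity statements in Corollary 2.1 and Theorem 3 use the constraints $Z\in\mathcal Z$. Without them, necessity is obtained only in the setting of Corollary 2.3. In particular, uniform quotients of asymptotically uniformly smooth spaces having no equivalent norm with property $(\beta)$ are not treated here.
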